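# A short proof of the exponential error bounds for detection of switches in binary mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brodsky and Darkhovsky (2013) proposed a test for random switches in a $\psi$-mixing sample and stated that its type 1 and type 2 errors decrease exponentially. We derive both bounds from one deterministic estimate and one maximal inequality for the empirical truncated mean. Apart from elementary facts, the proof uses only Lévy's inequality. It needs no smoothness or boundedness of the density and no rate of mixing. The original inequalities are obtained word for word, with an explicit choice of the Cramér constants. Examples show that they are false for an arbitrary choice. Consistency of the estimates and the lower bound for their error are also considered.

## 1. Introduction

The subject of this paper is a retrospective test of homogeneity against random switches in the mean. Our aim is a short and complete proof that both of its error probabilities are exponentially small.

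We begin with earlier work. Exponential bounds for sums of $\psi$-mixing variables go back to Blum, Hanson and Koopmans (1963), and the large deviation principle was studied by Bryc (1992). The test is due to Brodsky and Darkhovsky (2013), cited below as BD. Their main results, Theorems 1 and 2, bound the two errors with explicit constants. Brodsky and Darkhovsky (2017) restate these results with unspecified constants and a compact range of window widths; there the type 1 bound is stated for a bounded density and for some threshold. See also Brodsky (2017, Chapter 4).

*The difficulty*

The test sums the observations that fall into a window around the sample mean. The proof in BD applies the mixing and Cramér conditions to these selected observations. This step is not justified, because the selection depends on the whole sample. In fact, if the Cramér constants are taken to be any valid pair, the printed inequalities fail even for independent observations. We prove them for a specific valid pair, which depends on the threshold and on the law of the observations. Section 2.3 shows that such dependence cannot be avoided.

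*The method of proof*

Every window sum is an increment of a single function, the empirical truncated mean. The sample mean is the value of this function at infinity. Hence one supremum norm controls all widths and the random centre, under both hypotheses. No conditioning on the sub-sample size, discretization or union bound is needed.

The tools are classical. The truncated mean is a form of the Lorenz curve, whose uniform convergence was studied by Goldie (1977). Symmetrization followed by ordering the sample is the standard treatment of the empirical distribution function (Pollard, 1984, Chapter II). Splitting the indices into residue classes is taken from BD, and recombining the classes by convexity follows Hoeffding (1963). The lower bound uses the change of measure of Bahadur (1960), in the $\chi^2$ form of Chapman and Robbins (1951); Gassiat and Naulet (2026) also apply this form to mixtures.

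The paper is arranged as follows. Theorems 1 and 2 bound the two errors. We then compare the constants with those of BD and give the examples. Theorem 3 is the lower bound. The proofs of Theorems 1 and 2 come at the end. The extensions in BD to multiple switches and multivariate models are not considered.

## 2. Binary mixtures

### 2.1. Problem statement and description of the method

The observations $x_1,x_2,\dots$ have a common density
$$
f(x)=f_{\epsilon,h}(x)=(1-\epsilon)f_0(x)+\epsilon f_0(x-h),
$$
where $f_0$ is symmetric about zero. Their mean is $\mu=\epsilon h$. We write $\mathbf P_0$ for their law when $\epsilon=0$, and $\mathbf P_\epsilon$ when $\epsilon h\ne0$.

Let $\theta_N=N^{-1}\sum_{i\le N}x_i$. For $b>0$, let $N_1$ and $S_1$ be the number and the sum of those $x_i$, $i\le N$, with $|x_i-\theta_N|<b$. Let $N_2$ and $S_2$ be the number and the sum of the rest. The statistic of BD is
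$$
\Psi_N(b)=\frac{N_2S_1-N_1S_2}{N^2}=\frac{S_1-N_1\theta_N}{N}. \tag{1}
$$
It is unchanged by a common shift of the observations, and for a given sample it takes finitely many values. Put $T_N=\max_{b>0}|\Psi_N(b)|$, and let $b_N^*$ be a maximizer. Homogeneity is rejected when $T_N>C$.

Define the truncated mean $V$ and the population version of (1) by
$$
V(t)=\int_{-\infty}^t u f(\mu+u)\,du,\qquad
\Psi(b)=V(b)-V(-b)=\int_0^b u\,[f(\mu+u)-f(\mu-u)]\,du .
$$
This $\Psi$ is the function $r-\epsilon h\,d$ of BD. It vanishes identically if and only if $f$ is symmetric about $\mu$ almost everywhere.

### 2.2. Main results

We keep the two standing assumptions of BD.

**A1. Mixing condition.** As $n\to\infty$,
$$
\psi(n)=\sup\left|\frac{\mathbf P(A\cap B)}{\mathbf P(A)\mathbf P(B)}-1\right|\to0 .
$$
The supremum is over $t\ge1$ and events $A\in\sigma(x_i:i\le t)$, $B\in\sigma(x_i:i\ge t+n)$ of positive probability. Stationarity is not required.

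**A2. Cramér condition.** For some $g,H>0$,
$$
\mathbf E e^{t(x_1-\mu)}\le e^{gt^2/2},\qquad |t|\le H .
$$
We call such a pair $(g,H)$ *admissible*, and fix one. Increasing $g$ or decreasing $H$ preserves admissibility.

For $x>0$ put
$$
\ell(x)=\min\Big(\frac{x^2}{16g},\frac{Hx}{8}\Big),\qquad
m(x)=\min\{m\ge1:\ln(1+\psi(m))\le\ell(x)\},\qquad
\Lambda(x)=\frac{\ell(x)}{m(x)}>0 .
$$
In the notation of BD, $m(x)$ is the least allowed value of $\phi_0(x/2)$.

The function $V$ is continuous and tends to zero at $\pm\infty$, so it is uniformly continuous. Its modulus of continuity $\omega(x)=\sup_{|s-t|\le x}|V(s)-V(t)|$ is therefore continuous and nondecreasing, with $\omega(0)=0$. For $y>0$, let $\bar y>0$ be the unique solution of
$$
3\bar y+2\omega(\bar y)=y .
$$

**Theorem 1.** *If $\epsilon=0$, then for all $C>0$ and $N\ge1$,*
$$
\mathbf P_0\{T_N>C\}\le4\exp(-\Lambda(\bar C)N).
$$

To estimate $(\epsilon,h)$, BD use a system of two equations. With denominators cleared, it reads
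$$
\hat\epsilon\hat h=\theta,\qquad f_{\hat\epsilon,\hat h}(\theta+b)=f_{\hat\epsilon,\hat h}(\theta-b), \tag{2}
$$
and is taken at $(\theta,b)=(\theta_N,b_N^*)$. By symmetry, $(\hat\epsilon,\hat h)=(1/2,2\theta)$ always solves (2). Consistency therefore needs a condition that singles out the right solution. BD do not state one, and we add it in part 3) below.

**Theorem 2.** *Let $\epsilon h\neq0$.*

*1) If $0<C<\max_b|\Psi(b)|$ and $\delta=\max_b|\Psi(b)|-C$, then for all $N\ge1$,*
$$
\mathbf P_\epsilon\{T_N\le C\}\le4\exp(-\Lambda(\bar\delta)N).
$$

*2) If $f$ is continuous and $f(\mu+b)=f(\mu-b)$ has exactly one positive root $b^*$, then $b_N^*\to b^*$ a.s.*

*3) Assume in addition that $f_0$ is continuous, and that $(\epsilon,h)$ is the only solution of (2) at $(\theta,b)=(\mu,b^*)$ in a compact set $\mathcal K$. Let $(\hat\epsilon_N,\hat h_N)$ minimize over $\mathcal K$ the sum of the absolute residuals of (2) at $(\theta_N,b_N^*)$; any solution in $\mathcal K$ is such a minimizer. Then $(\hat\epsilon_N,\hat h_N)\to(\epsilon,h)$ a.s.*

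*In 2) and 3), a deviation of any fixed size has exponentially small probability.*

Part 1) holds for any density satisfying A2, whether or not it is a mixture. The condition imposed on $f''$ in BD is not needed.

### 2.3. The choice of the constants and of the threshold

The bounds printed in BD have the form
$$
4\phi\,\exp\Big(-N\min\Big(\frac{y^2}{16\phi^2g},\frac{Hy}{8\phi}\Big)\Big). \tag{3}
$$
For the type 1 error, $y=C$ and $\phi=\phi_0(CN/2)$. For the type 2 error, $y=\delta$ and $\phi=\phi_0(CN/2+r^*)$, with $r^*$ a constant. In both cases $\phi\ge1$.

**Corollary.** *Put $\lambda=y/\bar y$. Both inequalities of BD hold exactly as printed, for every $N$, with the admissible pair*
$$
g_*=\lambda^2m(\bar y)\,g,\qquad H_*=\frac{H}{\lambda\,m(\bar y)} .
$$

**Proof.** The pair is admissible because $\lambda\ge1$ and $m(\bar y)\ge1$. We have $\min(y^2/(16g_*),H_*y/8)=\Lambda(\bar y)$. So for this pair and any $\phi\ge1$, expression (3) is at least $4\exp(-\Lambda(\bar y)N)$. ∎

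If $K=\sup_u|u|f(\mu+u)$ is finite, then $\omega(x)\le Kx$ and $\lambda\le3+2K$. For a symmetric unimodal density, $K\le1/2$ and hence $\bar C\ge C/4$. If the observations are also independent, the threshold
$$
C=16\sqrt{g\ln(4/\alpha)/N}
$$
gives level $\alpha$ whenever $C\le8gH$. This has the order recommended in BD.

**Examples**

We now show that the pair in (3) cannot be arbitrary. Let $\mathbf P$ and $\tilde{\mathbf P}$ be the laws of $N$ independent observations with densities $p$ and $\tilde p$, where $\tilde p=0$ wherever $p=0$. The Cauchy–Schwarz inequality applied to the likelihood ratio gives, for every event $A$,
$$
\tilde{\mathbf P}(A)^2\le\mathbf P(A)\Big(1+\int\frac{(\tilde p-p)^2}{p}\Big)^N. \tag{4}
$$

Take a symmetric density $k$ supported in $[-1/4,1/4]$, and put
$$
p_a(x)=(\tfrac12+a)\,k(x+1)+(\tfrac12-a)\,k(x-1),\qquad 0\le a<\tfrac12 .
$$
Let $\mathbf Q_a$ be the law of independent observations with this density, so that $\phi=1$ in (3). The density $p_0$ is symmetric and serves as a null density. For $a>0$, the density $p_a$ has mean $-2a$. Up to a shift, it is the mixture with $f_0=k$, $\epsilon=\frac12-a$ and $h=2$.

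Suppose that $0<C<|\Psi(1)|$, where $\Psi$ is computed for $p_a$. Theorems 1 and 2 give $\mathbf Q_0\{T_N\le C\}\to1$ and $\mathbf Q_a\{T_N>C\}\to1$. Moreover,
$$
\int\frac{(p_a-p_0)^2}{p_0}=4a^2,\qquad \int\frac{(p_a-p_0)^2}{p_a}=\frac{4a^2}{1-4a^2}.
$$
Using (4) in both directions, we get
$$
\mathbf Q_0\{T_N>C\}\ge(1-o(1))\,e^{-4a^2N},\qquad
\mathbf Q_a\{T_N\le C\}\ge(1-o(1))\,(1-4a^2)^N. \tag{5}
$$

*(a) Both bounds fail for smooth densities.* Let $a=1/100$, and let $k$ be smooth and supported in $[-a,a]$. The window $(-1-2a,\,1-2a)$ contains the left component of $p_a$ and misses the right one. Hence $\Psi(1)=-(1-4a^2)/2$. Take $C=1/4$, so that $\delta>1/5$.

The observations lie in an interval of length $2.02$, so $(g,H)=(2,1)$ is admissible by Hoeffding's lemma. The exponents in (3) are then $1/512$ and at least $1/800$. Both exponents in (5) are below $1/2000$. Thus both printed bounds fail for all large $N$. (We read the hypothesis $f''\ne0$ of BD as "not identically zero", since no density is strictly convex or strictly concave on the whole line.)

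*(b) No pair serves for all thresholds.* Let $k(u)=\frac12|u|^{-1/2}$ for $|u|\le1/4$. For small $a$, the same window contains the fraction $\frac12+\sqrt{2a}$ of the left component and the fraction $\frac12-\sqrt{2a}$ of the right one. Since $\int uk(u)\,du=0$, this gives $\Psi(1)=-\sqrt{2a}+O(a)$. So we may take $C=\sqrt a$.

By (5), the type 1 exponent for the fixed null density $p_0$ is at most $4C^4$. For any fixed $(g,H)$ and small $C$, formula (3) claims the larger exponent $C^2/(16g)$.

*(c) The pair must also reflect the dependence.* Let $x_i=s_i|z_i|$, where the $z_i$ are independent standard normal variables. Let $(s_i)$ be an independent stationary Markov chain on $\{-1,1\}$ that changes sign with probability $q\in(0,1/2)$. Each $x_i$ is standard normal and $\psi(n)\le(1-2q)^n$. Therefore $\phi_0(CN/2)=1$ for large $N$, and the exponent in (3) with $g=H=1$ does not depend on $q$.

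With probability $\frac12(1-q)^{N-1}$, the first $N$ signs are all positive. Given this event, the sample is independent and half-normal, hence asymmetric. By part 1) of Theorem 2, for a fixed small $C$ the test then rejects with conditional probability tending to one. The true exponent is thus at most $-\ln(1-q)$, which tends to zero with $q$.

### 2.4. Asymptotic optimality

In this section the observations are independent, with density $f_\epsilon=(1-\epsilon)f_0+\epsilon f_1$. Put $J(\epsilon)=\int(f_1-f_0)^2/f_\epsilon$, which is finite for $0<\epsilon<1/2$.

Theorem 3 of BD is written with an infimum over all estimates and a supremum over $\epsilon\in(0,1/2)$, but its proof concerns consistent estimates. This restriction cannot be dropped, since the constant estimate $1/4$ never errs by more than $1/4$. We therefore include it in the statement.

**Theorem 3.** *Let $\hat\epsilon_N$ be consistent at every point of $(0,1/2)$. Then for $0<\delta<\epsilon<1/2$,*
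$$
\liminf_{N\to\infty}\frac1N\ln\mathbf P_\epsilon\{|\hat\epsilon_N-\epsilon|>\delta\}\ge-\ln(1+\delta^2J(\epsilon))\ge-\delta^2J(\epsilon).
$$

**Proof.** Take $\delta<\delta'<\epsilon$. Apply (4) with $p=f_\epsilon$, $\tilde p=f_{\epsilon-\delta'}$ and $A=\{|\hat\epsilon_N-\epsilon|>\delta\}$. The left side tends to one by consistency, and the integral equals $\delta'^2J(\epsilon)$. Take logarithms, let $N\to\infty$, and then let $\delta'\downarrow\delta$. ∎

So the error probability of a consistent estimate cannot decrease faster than exponentially. Theorem 2 attains this order, which is the sense of optimality used in BD.

## Conclusion

Both error bounds follow from the uniform deviation of the empirical truncated mean. They hold under A1 and A2 alone, for every sample size. The exponent involves the modulus of continuity of the truncated mean, which measures the effect of estimating the centre of the window.

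## Proofs of theorems

Since (1) is shift invariant, we may assume that $\mu=0$. Put
$$
v_t(x)=x\,\mathbb I\{x\le t\},\qquad V_N(t)=\frac1N\sum_{i=1}^Nv_t(x_i),\qquad D_N=\sup_t|V_N(t)-V(t)| .
$$
Then $V(t)=\mathbf Ev_t(x_1)$. By right continuity, suprema over $t$ may be taken over the rationals, so they are measurable.

**Lemma 1.** *For every sample, $|\theta_N|\le D_N$ and*
$$
\sup_{b>0}|\Psi_N(b)-\Psi(b)|\le3D_N+2\omega(D_N).
$$

**Proof.** Letting $t\to\infty$ in $|V_N(t)-V(t)|\le D_N$ gives the first claim. By (1),
$$
\Psi_N(b)=V_N\big((\theta_N+b)-\big)-V_N(\theta_N-b)-\theta_NN_1/N .
$$
Since $V$ is continuous, the left limits of $V_N$ are also within $D_N$ of $V$. So $\Psi_N(b)$ is within $3D_N$ of $V(\theta_N+b)-V(\theta_N-b)$. This in turn is within $2\omega(D_N)$ of $V(b)-V(-b)=\Psi(b)$. ∎

We use Lévy's inequality in the following form (Ledoux and Talagrand, 1991, Proposition 2.3). If $\xi_1,\dots,\xi_n$ are independent and symmetric, then for $u>0$,
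$$
\mathbf P\Big\{\max_{j\le n}|\xi_1+\dots+\xi_j|>u\Big\}\le2\,\mathbf P\{|\xi_1+\dots+\xi_n|>u\}.
$$

**Lemma 2.** *For all $x>0$ and $N\ge1$, $\ \mathbf P\{D_N\ge x\}\le4\exp(-\Lambda(x)N)$.*

**Proof.** Write $\ell=\ell(x)$, $m=m(x)$ and $s=\min(x/(4g),H/2)$. Then
$$
2s\le H,\qquad 2gs^2\le sx/2=2\ell .
$$
For a set $I$ of $n$ indices put $Z_I=\sup_t\big|\sum_{i\in I}(v_t(x_i)-V(t))\big|$.

*Independent observations.* Let $(x_i')$ be an independent copy of $(x_i)$, and let $\sigma_i$ be independent fair signs, independent of both. Put $R=\sup_t|\sum_{i\in I}\sigma_iv_t(x_i)|$. Then
$$
\mathbf Ee^{sZ_I}\le\mathbf E\exp\Big(s\sup_t\Big|\sum_{i\in I}\sigma_i\big(v_t(x_i)-v_t(x_i')\big)\Big|\Big)\le\mathbf Ee^{2sR}.
$$
The first step is Jensen's inequality; the signs may be inserted because exchanging $x_i$ and $x_i'$ preserves the joint law. The second step uses the triangle and Cauchy–Schwarz inequalities.

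Condition on the $x_i$ and list them in increasing order. Each sum in $R$ is then a partial sum of $S=\sum_{i\in I}\sigma_ix_i$. Integrating Lévy's inequality, and then using the symmetry of $S$ and A2, we obtain
$$
\mathbf Ee^{2sR}\le2\,\mathbf Ee^{2s|S|}\le4\,\mathbf Ee^{2sS}=4\big(\mathbf E\cosh 2sx_1\big)^n\le4e^{2gs^2n}\le4e^{2\ell n}. \tag{6}
$$

*Mixing observations.* Suppose the indices in $I$ are at least $m$ apart. Repeated use of A1 gives, for Borel sets $A_i$,
$$
\mathbf P\{x_i\in A_i,\ i\in I\}\le(1+\psi(m))^n\prod_{i\in I}\mathbf P\{x_i\in A_i\}.
$$
This inequality between measures extends to finite disjoint unions of boxes, and then to all Borel sets by the monotone class theorem. Thus the law of $(x_i)_{i\in I}$ is at most $e^{\ell n}$ times the product law. By the independent case, $\mathbf Ee^{sZ_I}\le4e^{3\ell n}$.

Split $\{1,\dots,N\}$ into its residue classes $I_1,\dots,I_m$ modulo $m$, with $Z_\emptyset=0$. Then $ND_N\le\sum_jZ_{I_j}$. The Markov and Hölder inequalities give
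$$
\mathbf P\{D_N\ge x\}\le e^{-sxN/m}\prod_{j=1}^m\big(\mathbf Ee^{sZ_{I_j}}\big)^{1/m}\le e^{-4\ell N/m}\cdot4e^{3\ell N/m}=4e^{-\ell N/m}.\qquad∎
$$

If $D_N<\bar y$, the bound in Lemma 1 is less than $y$. Hence, under either hypothesis and for every $y>0$,
$$
\mathbf P\Big\{\sup_{b>0}|\Psi_N(b)-\Psi(b)|\ge y\Big\}\le4\exp(-\Lambda(\bar y)N). \tag{7}
$$

**Proof of Theorem 1.** By symmetry, $\Psi\equiv0$. Take $y=C$ in (7). ∎

**Proof of Theorem 2.** 1) If $T_N\le C$, then $\sup_b|\Psi_N(b)-\Psi(b)|\ge\delta$. Take $y=\delta$ in (7).

2) The derivative $\Psi'(b)=b\,[f(\mu+b)-f(\mu-b)]$ is continuous and has $b^*$ as its only positive zero. Also $\Psi(0)=\Psi(\infty)=0$. So $|\Psi|$ increases strictly up to $b^*$ and decreases strictly afterwards. For each $\rho>0$ there is therefore $y>0$ such that
$$
|\Psi(b)|\le|\Psi(b^*)|-2y\quad\text{whenever } b>0,\ |b-b^*|\ge\rho .
$$
If $\sup_b|\Psi_N(b)-\Psi(b)|<y$, no such $b$ can maximize $|\Psi_N|$. By (7), $\mathbf P_\epsilon\{|b_N^*-b^*|\ge\rho\}$ is exponentially small. The Borel–Cantelli lemma gives almost sure convergence.

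3) The sum of the absolute residuals of (2) is jointly continuous in $(\hat\epsilon,\hat h,\theta,b)$. As $(\theta,b)\to(\mu,b^*)$, its minimum over $\mathcal K$ tends to zero, since it is at most the value at $(\epsilon,h)$. Every limit point of minimizers thus solves (2) at $(\mu,b^*)$, and so equals $(\epsilon,h)$.

By compactness, for each neighbourhood of $(\epsilon,h)$ there is $\rho>0$ such that all minimizers lie in it whenever $|\theta-\mu|<\rho$ and $|b-b^*|<\rho$. By Lemmas 1 and 2 and part 2), the pair $(\theta_N,b_N^*)$ violates these conditions with exponentially small probability. The Borel–Cantelli lemma applies again. ∎

**Remark.** The replacement of $C$ by $\bar C$ in Theorem 1 is due only to the random centre. Suppose $\epsilon=0$ and the window is $|x_i|<b$. Then (1) gives $NT_N\le Z^\circ_{\{1,\dots,N\}}$, where
$$
Z^\circ_I=2\sup_b\Big|\sum_{i\in I}x_i\,\mathbb I\{|x_i|<b\}\Big| .
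$$
For independent symmetric observations the signs $\sigma_i$ can be inserted directly. Listing the sample by $|x_i|$, we get the bound (6) for $\mathbf Ee^{sZ^\circ_I}$. The rest of the proof of Lemma 2 yields $\mathbf P_0\{T_N>C\}\le4\exp(-\Lambda(C)N)$. This implies (3) for every admissible pair, with $\phi=\phi_0(C/2)$.
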